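# Contrastive Learning from Pairwise Measurements at the Oracle Cramér–Rao Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of a rank-$r$ score matrix of size $d_1\times d_2$ from $n$ pairwise measurements, drawn from a natural exponential family whose base measure is unknown. For bounded responses and a restricted range of $n$, Chen et al. (2018) obtained a squared error of order $rd\log^2 d/n$, where $d=d_1+d_2$. We determine the exact leading constant. Our estimator contrasts groups of measurements rather than pairs, runs in polynomial time, and uses neither the rank nor the base measure. Under a moment condition, its risk is $O(rd/n)$ for every $n$ and every bounded score matrix. When $d$ is large and most singular values are well above the noise level, its risk is at most $1+\varepsilon$ times the Cramér–Rao bound of an oracle who knows the base measure. For well-conditioned scores of constant size, this needs only $n/(rd)\to\infty$. A local minimax lower bound shows that the constant one cannot be improved.

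## 1 Introduction

Preference data often consist of comparisons: a user looks at two items and reports a choice, a count, or a real number. A likelihood analysis of such data requires the distribution of the response, which is rarely known. Chen et al. (2018) proposed to assume only that it is an exponential tilt of some unspecified base measure. They eliminated that measure by contrasting two observations at a time, and proved that a nuclear norm penalized estimator satisfies, with high probability,

$$
\frac{1}{d_1d_2}\|\widehat\Theta-\Theta^*\|_{\rm F}^2\lesssim\frac{rd\log^2d}{n}.\tag{1.1}
$$

This holds for bounded responses and $\min\{d_1,d_2\}\le n\lesssim(d_1d_2)^{2/3}\log d$.

The bound (1.1) does not say how much accuracy is lost by not knowing the base measure. Removing its logarithm would not answer this question either, since the loss could lie in the constant. In fixed dimension there is such a loss: for Gaussian responses, the unknown variance interferes with the scale of the natural parameter.

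We show that in high dimensions the loss vanishes to first order. We contrast $K$ observations at a time, and prove that this retains almost all of the Fisher information outside at most $K^2$ directions, whatever the size of the matrix. We then construct an estimator that turns this information into risk with leading constant arbitrarily close to one.

**Related Work:** For the low-rank Bradley–Terry–Luce model, Lu and Negahban (2015) and Negahban et al. (2018) obtain rates that are optimal up to logarithms. Lafond (2015) does so for matrix completion with a known exponential family. Liu and Weng (2024) remove the logarithm for several matrix completion estimators, without identifying the constant. Fan et al. (2025) and Li et al. (2026a,b) develop entrywise bounds and inference for low-rank comparison models with a known link, including efficient estimation of functionals. The entrywise bound of Li et al. (2026b), for instance, needs $d\,\mathrm{polylog}(nd)$ samples times a polynomial in the rank, the incoherence and the condition number.

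The closest result on sharp constants that we know is that of Chen, Fan, Ma and Yan (2019) for Gaussian matrix completion, which has requirements of the same kind. To our knowledge, a sharp constant without such requirements is new even for the Bradley–Terry–Luce model.

Several of our tools are borrowed. The permutation likelihood goes back to Kalbfleisch (1978), and its pairwise and higher-order versions appear in Liang and Qin (2000), Chan (2013) and Ning et al. (2017). Proposition 4.2 is similar in spirit to results on permutation mixtures by Greenshtein and Ritov (2009) and Han and Niles-Weed (2024). Removing the penalty from directions found by a pilot follows Zou (2006) and Miao et al. (2016). Averaging iterates to gain efficiency is due to Ruppert (1988) and Polyak and Juditsky (1992). Trimming sparse matrices is used by Feige and Ofek (2005) and Keshavan et al. (2010), and we rely on a theorem of Le et al. (2017) for it.

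**Main Contribution:** (i) We prove an oracle inequality whose leading term is $1+\varepsilon$ times the Cramér–Rao bound for a known base measure. It also removes the logarithm, the cap on $n$ and the boundedness of the responses from (1.1). (ii) We prove a local minimax lower bound with the same constant.

**Organization:** The model and the oracle benchmark are in §2, the estimator is in §3, and the theorems are in §4. Limitations are discussed in §5. Complete proofs are in §A and §B.

**Notation:** Let $d=d_1+d_2$ and $\zeta=\sqrt{d/n}$. For $d_1\times d_2$ matrices we use the *normalized* inner product $\langle A,B\rangle=\mathrm{Tr}(A^\top B)/(d_1d_2)$. Accordingly, $\sigma_i(A)$ denotes the $i$-th singular value of $A/\sqrt{d_1d_2}$, and $|A|$, $|A|_{\rm op}$, $|A|_*$ are the $\ell_2$, $\ell_\infty$, $\ell_1$ norms of these values. The usual Frobenius, spectral and entrywise maximum norms are $\|\cdot\|_{\rm F}$, $\|\cdot\|_2$, $\|\cdot\|_\infty$. The projection onto the columns of $U$ is $P_U$, and $P^\perp=\mathrm{Id}-P$. Positive constants $c,C$ depend only on the parameters $\alpha,L$ introduced below, and subscripts show any further dependence.

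## 2 Background

Let $\mathcal H$ be the space of $d_1\times d_2$ matrices with zero row sums, and let $\mathcal C(\alpha)=\{Z\in\mathcal H:\|Z\|_\infty\le\alpha\}$. The score matrix $\Theta^*\in\mathcal C(\alpha)$ has rank $r\ge1$.

A triple $\mu=(j,k,\ell)$ consists of a uniformly random user $j$ and a uniformly random ordered pair of distinct items. Define

$$
\mathcal AZ(\mu)=Z_{jk}-Z_{j\ell}=\langle M_\mu,Z\rangle,\qquad M_\mu=d_1d_2(E_{jk}-E_{j\ell}),
$$

where $E_{jk}$ is a standard basis matrix. Functions of $\mu$ carry the $L^2$ norm $\|\cdot\|$. For $Z\in\mathcal H$, the function $\mathcal AZ$ has mean zero and $\|\mathcal AZ\|^2=\frac{2d_2}{d_2-1}|Z|^2$. The adjoint is $\mathcal A^*u=\mathbb E[u(\mu)M_\mu]$.

We observe $n$ independent pairs $(\mu_i,y_i)$. Given $\mu$, the response has law $P_{\theta^*(\mu)}$, where $\theta^*=\mathcal A\Theta^*$ and

$$
P_\theta(\mathrm dy)=\exp\{\theta y-b(\theta)\}\,f(\mathrm dy).\tag{2.1}
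$$

The measure $f$ is unknown. This is the model of Chen et al. (2018).

**Oracle Benchmark:** If $f$ were known, one observation would carry the Fisher information $\mathcal I$, the operator on $\mathcal H$ given by

$$
\langle Z,\mathcal IZ\rangle=\mathbb E\big[b''(\theta^*(\mu))\,\mathcal AZ(\mu)^2\big].
$$

Let $U,V$ hold the singular vectors of $\Theta^*$. The tangent space of the rank-$r$ matrices at $\Theta^*$ is

$$
\mathcal T=\mathcal T(U,V)=\{Z\in\mathcal H:P_U^\perp ZP_V^\perp=0\},\qquad\dim\mathcal T=r(d-r-1)\in[rd/3,rd].
$$

Let $P$ be the projection onto $\mathcal T$, and let $\mathcal I_{\mathcal T}=P\mathcal IP$, viewed as an operator on $\mathcal T$. The first-order error of the oracle's maximum likelihood estimator, and its mean square, are

$$
\Gamma=\mathcal I_{\mathcal T}^{-1}P\,\frac1n\sum_{i=1}^n\{y_i-b'(\theta^*(\mu_i))\}M_{\mu_i},\qquad
\mathcal R(\Theta^*)=\mathbb E|\Gamma|^2=\frac{\mathrm{Tr}(\mathcal I_{\mathcal T}^{-1})}{n}.\tag{2.2}
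$$

Thus $\mathcal R(\Theta^*)$ is the oracle's Cramér–Rao bound.

**Paired Cardinal Model:** For standard Gaussian $f$ we have $b''=1$, so $\mathcal R(\Theta^*)=\frac{d_2-1}{2d_2}\cdot\frac{r(d-r-1)}{n}$.

**Bradley–Terry–Luce and Poisson Models:** Here $b''(\theta)$ equals $e^\theta/(1+e^\theta)^2$ and $e^\theta$, respectively, and $\mathcal R$ depends on $\Theta^*$. In every model, $\mathbb E\langle\Gamma,\mathcal I\Gamma\rangle=r(d-r-1)/n$.

## 3 Groupwise Contrastive Learning

A *group* is a set of $K\ge4$ observations. For $u,y\in\mathbb R^K$, define

$$
\phi(u;y)=\log\sum_{\pi}\exp\Big\{\sum_{i=1}^Ku_iy_{\pi(i)}\Big\}-\sum_{i=1}^Ku_iy_i,\qquad w(u;y)=\nabla_u\phi(u;y),\tag{3.1}
$$

where $\pi$ ranges over permutations. With $K=2$, this formula gives the contrastive loss of Chen et al. (2018). If $u$ is a function of $\mu$, we evaluate it at the $K$ triples of the group.

A *batch of nominal size $N$* consists of a $\mathrm{Poisson}(N/K)$ number of groups, formed from the next unused observations. For $Z\in\mathcal H$, let $\theta=\mathcal AZ$, and let $\bar\theta$ be $\theta$ clipped to $[-3\alpha,3\alpha]$. The batch provides the direction

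$$
\widehat F(Z)=\frac1N\sum_{\rm groups}\sum_{i=1}^Kw_i(\bar\theta;y)M_{\mu_i}+\kappa\,\mathcal A^*(\theta-\bar\theta).\tag{3.2}
$$

The last term uses no data. It pulls back score differences that leave the clipping range.

**Trimming:** Given a matrix $\Xi$ and $q,t>0$, form the two indicator matrices $\mathbb 1\{\pm\Xi_{jk}>t\}$. In each, set to zero all rows and columns that contain at least $6qd(1+t)^{-3}$ ones, and call the results $A_t^\pm$. Define

$$
\mathrm{Trim}_q(\Xi)=\int_0^\infty(A_t^+-A_t^-)\,\mathrm dt.
$$

The integrand is a step function with polynomially many steps.

With $\rho=N/(Kd_1d_2)$, the first term of (3.2) equals $(K\rho)^{-1}\sum_{i=1}^K(\Xi^{i,1}-\Xi^{i,2})$. Here $\Xi^{i,1}_{jk}$ sums $w_i$ over the groups whose $i$-th member has user $j$ and first item $k$, and $\Xi^{i,2}$ does the same for the second item. If $\rho\le1$, we define $\widehat F^\sharp(Z)$ by applying $\mathrm{Trim}_{q_0\rho}$ to each of these $2K$ matrices and centering the rows of the result. If $\rho>1$, we set $\widehat F^\sharp=\widehat F$.

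**Contrastive Estimator:** Let $\mathrm{SVT}_\lambda$ replace each $\sigma_i$ by $(\sigma_i-\lambda)_+$. Each step uses a fresh batch and has the form

$$
Z_t=\widetilde P\big(Z_{t-1}-\eta\widehat F_t(Z_{t-1})\big)+\mathrm{SVT}_{\eta\lambda}\Big(\widetilde P^\perp\big(Z_{t-1}-\eta\widehat F_t^\sharp(Z_{t-1})\big)\Big).\tag{3.3}
$$

1. *Pilot.* Start from $Z_0=0$ and take $\widetilde P=0$. For $t=1,\dots,t_0$, use $N_t=(\gamma n/K)(1-\gamma)^{t_0-t}$ and $\lambda=\lambda_0\sqrt{d/N_t}$, where $t_0$ is the largest integer for which $N_1\ge d$. Let $\widetilde\Theta$ be the projection of $Z_{t_0}$ onto $\mathcal C(\alpha)$.
2. *Subspace.* Let $\widetilde U,\widetilde V$ hold the singular vectors of $\widetilde\Theta$ with $\sigma_i(\widetilde\Theta)>\tau\zeta$. From now on, $\widetilde P$ is the projection onto $\widetilde{\mathcal T}=\mathcal T(\widetilde U,\widetilde V)$.
3. *Averaging.* Restart from $Z_0=\widetilde\Theta$. Take $m$ steps with $N=(1-2/K)n/m$ and $\lambda=2\tau\zeta$. Output $\widehat\Theta=m^{-1}\sum_{t=1}^mZ_t$.

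If $\gamma n/K<d$, or if the batches request more than $n$ observations, we output zero. The constants $\kappa,\eta,\gamma,q_0,\lambda_0$ depend only on $(K,\alpha,L)$ and are supplied by Lemmas A.1 and A.2. For fixed $K,m,\tau$, the running time is polynomial in $n$ and $d$.

**Why It Works:** Condition on the triples of a group and on the unordered collection $\mathcal O$ of its responses. The factors $f$ and $e^{-b}$ in (2.1) are the same for all assignments of responses to triples, so they cancel. Hence $\phi$ is a negative conditional log-likelihood, and, given the triples,

$$
w(\theta^*;y)=\mathbb E[y\mid\mathcal O]-y,\qquad\nabla_u^2\phi(\theta^*;y)=\mathrm{Cov}(y\mid\mathcal O).\tag{3.4}
$$

These identities also hold with ties. In a large group, $\mathcal O$ says little about any one response. So $-w_i$ is close to the oracle's residual $y_i-b'(\theta^*(\mu_i))$, although $f$ is never estimated.

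## 4 Main Results

We need one regularity condition.

**Assumption 4.1** (Moments). For every $|\theta|\le2\alpha$, the law $P_\theta$ is defined, has sixth moment at most $L$, and has variance at least $1/L$.

This holds, for some $L$, for every nondegenerate base measure with bounded support. It also holds for the Gaussian and Poisson models.

Let $\mathcal L(u)=K^{-1}\mathbb E\phi(u;y)$ be the population loss. The information that it retains per observation is $\mathcal J=\mathcal A^*\nabla^2\mathcal L(\theta^*)\mathcal A$.

**Proposition 4.2.** Under Assumption 4.1, $\mathcal J\preceq\mathcal I$. Moreover, there is a subspace of $\mathcal H$ of codimension at most $K^2$ on which

$$
\langle Z,\mathcal JZ\rangle\ge(1-C/\log^4K)\,\langle Z,\mathcal IZ\rangle.
$$

*Proof.* This is proved in §B.1. ∎

We measure the weakness of the signal by the average inverse signal-to-noise ratio

$$
\omega=\frac1r\sum_{i=1}^r\min\Big\{1,\frac{d}{n\,\sigma_i(\Theta^*)^2}\Big\}\in(0,1].
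$$

**Theorem 4.3.** For every $\varepsilon\in(0,1]$, there are $K,m,\tau$ and $C_\varepsilon$, depending only on $(\varepsilon,\alpha,L)$, with the following property. For all $d_1,d_2,n$, all $f$ satisfying Assumption 4.1, and all $\Theta^*\in\mathcal C(\alpha)$ of rank $r\ge1$,

$$
\mathbb E\big|\widehat\Theta-\Theta^*-\Gamma\big|^2\le\Big\{\varepsilon+C_\varepsilon\Big(\omega+\frac1d\Big)\Big\}\frac{rd}n,\tag{4.1}
$$

$$
\frac{1}{d_1d_2}\mathbb E\big\|\widehat\Theta-\Theta^*\big\|_{\rm F}^2\le(1+\varepsilon)\,\mathcal R(\Theta^*)+C_\varepsilon\Big(\omega+\frac1d\Big)\frac{rd}n.\tag{4.2}
$$

*Proof Sketch.* The full proof is in §A. The population update is a contraction, which gives the pilot a squared error of order $rd/n$. It follows that the part of $\Theta^*$ outside $\widetilde{\mathcal T}$ has small nuclear norm, so penalizing that part costs little. We then couple the last stage with a linear recursion on $\widetilde{\mathcal T}$. Fourth moments show that this recursion is spread out over both its entries and its singular values. The first property controls the nonlinear terms, and the second lets the threshold absorb the leakage out of $\widetilde{\mathcal T}$. Finally, averaging inverts $\mathcal J$, and Proposition 4.2 replaces $\mathcal J$ by $\mathcal I$. ∎

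Since $\mathcal R(\Theta^*)\asymp rd/n$ and $\omega\le1$, taking $\varepsilon=1$ gives a risk of at most $Crd/n$ for every sample size and every score matrix. For a high-probability statement, run the estimator on $O(\log d)$ disjoint subsamples and select the output with the smallest median distance to the others. By the Markov and Hoeffding inequalities, its squared error is at most $Crd\log d/n$ with probability $1-1/d$. This improves (1.1) at the same confidence level.

The main content of the theorem is the leading constant. The second term in (4.2) is negligible whenever $d\to\infty$ and $\omega\to0$. No separate incoherence or condition number assumption is made, and the rank may grow proportionally to the dimension. If all $\sigma_i(\Theta^*)^2$ are of order $1/r$, then $\omega\lesssim rd/n$. In that case the number of observations per parameter may grow arbitrarily slowly.

A Cramér–Rao bound does not by itself constrain biased estimators. The next theorem does.

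**Theorem 4.4.** Fix $\alpha,L$ and $\delta\in(0,1/4]$. Consider a sequence of problems satisfying Assumption 4.1, with $d\to\infty$, and rank-$r$ matrices $\Theta^\circ\in\mathcal C(\alpha/2)$ such that

$$
\frac{n\,\sigma_r(\Theta^\circ)^2}{d\,\min\{r,\log d\}}\to\infty.
$$

Let $\mathcal N$ be the set of rank-$r$ matrices $\Theta\in\mathcal H$ with $\|\Theta-\Theta^\circ\|_\infty\le\delta\alpha$ and $|\Theta-\Theta^\circ|_{\rm op}\le\delta\sigma_r(\Theta^\circ)$. Then

$$
\inf_{\check\Theta}\sup_{\Theta\in\mathcal N}\frac{\mathbb E_\Theta|\check\Theta-\Theta|^2}{\mathcal R(\Theta)}\longrightarrow1,
$$

where the infimum is over all estimators, including those that use $f$ and $\Theta^\circ$. For the estimator of Theorem 4.3, which uses neither, the supremum is at most $1+\varepsilon+o(1)$.

*Proof.* This is proved in §B.7. ∎

## 5 Conclusion

An unknown base measure has no first-order cost in low-rank learning from pairwise measurements, provided the dimension is large and the signal is well above the noise level.

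The result has three limitations. The constant $C_\varepsilon$ and the cost of evaluating (3.1) grow very quickly as $\varepsilon\to0$, and we report no experiments. The lower bound needs a stronger signal than the upper bound, by the factor $\min\{r,\log d\}$. When a positive fraction of the singular values lie at the noise level, we obtain the rate $rd/n$ but not the sharp constant.

## References

- Chan, K. C. G. (2013). Nuisance parameter elimination for proportional likelihood ratio models with nonignorable missingness and random truncation. *Biometrika*.
- Chen, Y., Fan, J., Ma, C. and Yan, Y. (2019). Inference and uncertainty quantification for noisy matrix completion. *PNAS*.
- Chen, Y., Yang, Z., Xie, Y. and Wang, Z. (2018). Contrastive learning from pairwise measurements. *NeurIPS*.
- Fan, J., Kwon, H. and Zhu, X. (2025). Uncertainty quantification for ranking with heterogeneous preferences. arXiv:2509.01847.
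- Feige, U. and Ofek, E. (2005). Spectral techniques applied to sparse random graphs. *Random Structures & Algorithms*.
- Gill, R. and Levit, B. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*.
- Greenshtein, E. and Ritov, Y. (2009). Asymptotic efficiency of simple decisions for the compound decision problem. *IMS Lecture Notes*.
- Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. Preprint.
- Kalbfleisch, J. (1978). Likelihood methods and nonparametric tests. *JASA*.
- Keshavan, R., Montanari, A. and Oh, S. (2010). Matrix completion from noisy entries. *JMLR*.
- Lafond, J. (2015). Low rank matrix completion with exponential family noise. *COLT*.
- Le, C., Levina, E. and Vershynin, R. (2017). Concentration and regularization of random graphs. *Random Structures & Algorithms*.
- Li, J., Simchi-Levi, D. and Sun, W. W. (2026a). LLM evaluation as tensor completion: low rank structure and semiparametric efficiency. arXiv:2604.05460.
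- Li, J., Simchi-Levi, D. and Sun, W. W. (2026b). Low rank for rank: uncertainty-aware task-specific LLM ranking under sparse pairwise comparisons. arXiv:2605.29395.
- Liang, K.-Y. and Qin, J. (2000). Regression analysis under non-standard situations: a pairwise pseudolikelihood approach. *JRSS B*.
- Liu, D. and Weng, H. (2024). Sharp bounds for multiple models in matrix completion. arXiv:2411.13199.
- Lu, Y. and Negahban, S. (2015). Individualized rank aggregation using nuclear norm regularization. *Allerton*.
- Miao, W., Pan, S. and Sun, D. (2016). A rank-corrected procedure for matrix completion with fixed basis coefficients. *Mathematical Programming*.
- Negahban, S., Oh, S., Thekumparampil, K. and Xu, J. (2018). Learning from comparisons and choices. *JMLR*.
- Ning, Y., Zhao, T. and Liu, H. (2017). A likelihood ratio framework for high-dimensional semiparametric regression. *Annals of Statistics*.
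- Polyak, B. and Juditsky, A. (1992). Acceleration of stochastic approximation by averaging. *SIAM Journal on Control and Optimization*.
- Ruppert, D. (1988). Efficient estimations from a slowly convergent Robbins–Monro process. Technical report, Cornell University.
- Zou, H. (2006). The adaptive lasso and its oracle properties. *JASA*.

## A Proof of Theorem 4.3

We first dispose of the two cases in which the output is zero.

If $\gamma n/K<d$, then $\zeta\ge c_K$. Since $\sigma_i(\Theta^*)\le\alpha$, also $\omega\ge c_K$. The left side of (4.1) is then at most $2\alpha^2+Cr\zeta^2\le C_K\omega r\zeta^2$. So assume $\gamma n/K\ge d$, which implies $\zeta\le1$.

The number $n_{\rm tot}$ of requested observations is independent of the data. It has mean at most $n-n/K$ and variance at most $Kn$. Hence

$$
\mathbb P(n_{\rm tot}>n)\le K^3/n,\qquad\mathbb E(n_{\rm tot}-n)_+\le K^2.\tag{A.1}
$$

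The event $n_{\rm tot}>n$ contributes at most $C_Kr/n$ to (4.1). It therefore suffices to analyze the procedure on an infinite sample, with $\Gamma$ still defined by the first $n$ observations.

We use five lemmas, proved in §B. Write

$$
F(Z)=\mathbb E\widehat F(Z)=\mathcal A^*\{\nabla\mathcal L(\bar\theta)+\kappa(\theta-\bar\theta)\}.
$$

By (3.4), $F(\Theta^*)=0$.

**Lemma A.1.** There are $\kappa,\eta>0$ and $\gamma\in(0,1)$, depending only on $(K,\alpha,L)$, such that $\mathrm{Id}-\eta F$ and $\mathrm{Id}-\eta\mathcal J$ are $(1-\gamma)$-Lipschitz on $\mathcal H$. In particular, $\mathcal J\succeq c_K\mathrm{Id}$. Moreover, for all $G\in\mathcal H$,

$$
|F(\Theta^*+G)-\mathcal JG|^2\le C_K\|\mathcal AG\|_{L^4}^4.
$$

**Lemma A.2.** There are $q_0,\lambda_0$, depending only on $(K,\alpha,L)$, such that for every fixed $Z\in\mathcal H$ and $N>0$,

$$
\widehat F^\sharp(Z)-F(Z)=B+R,\qquad|B|_{\rm op}\le\lambda_0\sqrt{d/N},\qquad\mathbb E|R|^2\le C_Kd^{5/6}/N.
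$$

**Lemma A.3.** If $Z=\mathrm{SVT}_\lambda(X+A+B)$ and $|B|_{\rm op}\le\lambda$, then

$$
|Z-X|\le|A|+3\lambda\sqrt{\mathrm{rank}\,X}\qquad\text{and}\qquad|Z-X|^2\le|A|^2+4\lambda|X|_*.
$$

**Lemma A.4.** The pilot satisfies $\mathbb E|\widetilde\Theta-\Theta^*|^2\le C_Kr\zeta^2$. If $\tilde r$ is the number of columns of $\widetilde U$, then

$$
\mathbb E(\tilde r-r)_+\le C_Kr/\tau^2,\qquad\mathbb E|\widetilde P^\perp\Theta^*|_*\le C_{K,\tau}\,r\zeta\,\omega^{1/4},
$$

$$
\mathbb E\big(\|P_{\widetilde U}^\perp U\|_{\rm F}^2+\|P_{\widetilde V}^\perp V\|_{\rm F}^2\big)\le C_{K,\tau}\,r\sqrt\omega.
$$

In addition, always,

$$
\max_\mu|\widetilde PM_\mu|^2\le4\alpha^2n/\tau^2.\tag{A.2}
$$

From now on, $t$ indexes the averaging stage. We choose $K$ large, then $m$ large given $K$, and then $\tau\ge1$ large given $K$ and $m$. Let $p=\dim\widetilde{\mathcal T}\le\tilde rd$. We may assume that $\mathbb Ep\le2rd$ and $\lambda_0\sqrt{d/N}\le\tau\zeta$.

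Let $\widetilde{\mathcal J}=\widetilde P\mathcal J\widetilde P$ and $\widetilde{\mathcal I}=\widetilde P\mathcal I\widetilde P$, as operators on $\widetilde{\mathcal T}$. Let $W_t=\widehat F_t(\Theta^*)$. These matrices are independent of each other and of the pilot. By (3.4), they have mean zero and covariance $\mathcal J/N$. Define

$$
G_0=0,\qquad G_t=(\mathrm{Id}-\eta\widetilde{\mathcal J})G_{t-1}-\eta\widetilde PW_t.\tag{A.3}
$$

**Lemma A.5.** For $t\le m$,

$$
\mathbb E|G_t|^2\le C_Km\,r\zeta^2,\qquad\mathbb E\|\mathcal AG_t\|_{L^4}^4\le C_{K,m}r\zeta^2/\tau^2.
$$

Moreover, $\mathcal JG_t=B+R$ with $|B|_{\rm op}\le\tau\zeta$ and $\mathbb E|R|^2\le C_{K,m}r\zeta^2/\tau^2$.

**Step 1: Coupling with the linear recursion.** Let $X_t=\Theta^*+G_t$ and $D_t=Z_t-X_t$. Define

$$
\begin{aligned}
H_t&=(\mathrm{Id}-\eta F)(Z_{t-1})-(\mathrm{Id}-\eta F)(X_{t-1}),\\
Q_t&=F(X_{t-1})-\mathcal JG_{t-1},\\
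\Delta_t&=\widehat F_t(Z_{t-1})-F(Z_{t-1})-W_t.
\end{aligned}
$$

Lemmas A.1 and A.5 give $|H_t|\le(1-\gamma)|D_{t-1}|$ and $\mathbb E|Q_t|^2\le C_{K,m}r\zeta^2/\tau^2$.

Given the past, $\Delta_t$ is a centered Poisson sum with terms $N^{-1}\sum_i\{w_i(\bar\theta;y)-w_i(\theta^*;y)\}M_{\mu_i}$. The map $w(\cdot\,;y)$ is Lipschitz with constant $C_K\max_iy_i^2$. By (A.2),

$$
\mathbb E|\widetilde P\Delta_t|^2\le\frac{C_Kn}{N\tau^2}\,\mathbb E|Z_{t-1}-\Theta^*|^2\le\frac{C_{K,m}}{\tau^2}\big(\mathbb E|D_{t-1}|^2+r\zeta^2\big).
$$

Subtracting (A.3) from (3.3) gives

$$
\widetilde PD_t=\widetilde P(H_t-\eta Q_t-\eta\Delta_t).
$$

On the complement we have $\widetilde P^\perp X_t=\widetilde P^\perp\Theta^*$, and the argument of SVT in (3.3) is

$$
\widetilde P^\perp\Theta^*+\widetilde P^\perp(H_t-\eta Q_t)-\eta\widetilde P^\perp\big\{\mathcal JG_{t-1}+(\widehat F^\sharp_t-F)(Z_{t-1})\big\}.
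$$

By Lemmas A.2 and A.5, the expression in braces is a matrix of operator norm at most $2\tau\zeta=\lambda$, plus a remainder of mean square at most $C_{K,m}(\tau^{-2}+d^{-1/6})r\zeta^2$. The projection $\widetilde P^\perp$ increases neither norm. Applying the second bound of Lemma A.3 and adding the two orthogonal components, we obtain

$$
|D_t|^2\le|H_t+R_t|^2+4\eta\lambda|\widetilde P^\perp\Theta^*|_*,
$$

where

$$
\mathbb E|R_t|^2\le C_{K,m}\big\{\tau^{-2}\mathbb E|D_{t-1}|^2+(\tau^{-2}+d^{-1/6})r\zeta^2\big\}.
$$

Now $|H_t+R_t|^2\le(1-\gamma)|D_{t-1}|^2+|R_t|^2/\gamma$. For large $\tau$, Lemma A.4 therefore yields

$$
\mathbb E|D_t|^2\le(1-\gamma/2)\,\mathbb E|D_{t-1}|^2+\xi r\zeta^2,\qquad\xi=\frac{C_{K,m}}{\tau^2}+C_{K,m,\tau}(\omega^{1/4}+d^{-1/6}).
$$

Also $\mathbb E|D_0|^2\le C_Kr\zeta^2$. With $\bar G=m^{-1}\sum_{t=1}^mG_t$, convexity gives

$$
\mathbb E|\widehat\Theta-\Theta^*-\bar G|^2\le C_K(1/m+\xi)\,r\zeta^2.\tag{A.4}
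$$

**Step 2: Averaging.** Let $\bar W=m^{-1}\sum_tW_t$ and $\Gamma_1=-\widetilde{\mathcal J}^{-1}\widetilde P\bar W$. Summing (A.3) over $t$ gives

$$
\bar G-\Gamma_1=m^{-1}\big(\mathrm{Id}-\eta^{-1}\widetilde{\mathcal J}^{-1}\big)G_m.
$$

By Lemmas A.1 and A.5,

$$
\mathbb E|\bar G-\Gamma_1|^2\le C_Kr\zeta^2/m.\tag{A.5}
$$

**Step 3: Passing to the oracle score.** Let $n'=mN=(1-2/K)n$. Let $S$ be $1/n'$ times the sum of $\{y_i-b'(\theta^*(\mu_i))\}M_{\mu_i}$ over the observations of the averaging stage. It is independent of the pilot and has covariance $\mathcal I/n'$. By (3.4), both the covariance of $-\bar W$ and its cross-covariance with $S$ equal $\mathcal J/n'$.

Set $\Gamma_2=\widetilde{\mathcal I}^{-1}\widetilde PS$. Given the pilot, $\Gamma_1-\Gamma_2$ has mean zero and covariance $(\widetilde{\mathcal J}^{-1}-\widetilde{\mathcal I}^{-1})/n'$. The eigenvalues of $\widetilde{\mathcal I}^{-1/2}\widetilde{\mathcal J}\widetilde{\mathcal I}^{-1/2}$ lie in $[c_K,1]$. By Proposition 4.2, all but $K^2$ of them are at least $1-C/\log^4K\ge1/2$. Hence

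$$
\mathbb E|\Gamma_1-\Gamma_2|^2\le\frac{Cr\zeta^2}{\log^4K}+\frac{C_K}{n}.\tag{A.6}
$$

**Step 4: Passing to the true tangent space.** Let $\Gamma_3=\mathcal I_{\mathcal T}^{-1}PS$. We work in the inner product $\langle\cdot,\mathcal I\cdot\rangle$, whose norm is equivalent to $|\cdot|$ up to a factor $C$. In this inner product, $\mathcal I^{-1}S$ has covariance $\mathrm{Id}/n'$, and $\Gamma_2,\Gamma_3$ are its orthogonal projections onto $\widetilde{\mathcal T},\mathcal T$.

The squared Hilbert–Schmidt distance between these two projections is

$$
p-\dim\mathcal T+2\sum_a\mathrm{dist}_{\mathcal I}^2(e_a,\widetilde{\mathcal T}),
$$

where $(e_a)$ is any $\mathcal I$-orthonormal basis of $\mathcal T$. We have $p-\dim\mathcal T\le(\tilde r-r)_+d$. Taking the $e_a$ to be eigenvectors of $\mathcal I_{\mathcal T}$ bounds the sum by

$$
C\,\mathrm{Tr}(\widetilde P^\perp P)\le Cd\big(\|P_{\widetilde U}^\perp U\|_{\rm F}^2+\|P_{\widetilde V}^\perp V\|_{\rm F}^2\big).
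$$

Here we used $\widetilde P^\perp=P_{\widetilde U}^\perp\otimes P_{\widetilde V}^\perp$ and $P\preceq P_U\otimes\mathrm{Id}+\mathrm{Id}\otimes P_V$. By Lemma A.4,

$$
\mathbb E|\Gamma_2-\Gamma_3|^2\le(C_K/\tau^2+C_{K,\tau}\sqrt\omega)\,r\zeta^2.\tag{A.7}
$$

**Step 5: Passing to the full sample.** Both $\Gamma_3$ and $\Gamma$ are weighted sums of the same independent centered terms. The weights differ by

$$
c_i=\mathbb 1\{i\text{ is used in the averaging stage}\}/n'-\mathbb 1\{i\le n\}/n,
$$

which is independent of the data. By (A.1), $\mathbb E\sum_ic_i^2\le1/n'-1/n+2K^2/(nn')$. Hence

$$
\mathbb E|\Gamma_3-\Gamma|^2\le(C/K+C_K/n)\,r\zeta^2.\tag{A.8}
$$

Combining (A.4)–(A.8),

$$
\frac{\mathbb E|\widehat\Theta-\Theta^*-\Gamma|^2}{r\zeta^2}\le\frac{C}{\log^4K}+\frac{C_K}{m}+\frac{C_{K,m}}{\tau^2}+C_{K,m,\tau}(\omega^{1/4}+d^{-1/6}).
$$

Choose $K,m,\tau$, in this order, so that each of the first three terms is at most $\varepsilon/4$. By Young's inequality, the last term is at most $\varepsilon/4+C_\varepsilon(\omega+1/d)$. This proves (4.1).

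Finally,

$$
\mathbb E|\widehat\Theta-\Theta^*|^2\le(1+\varepsilon/2)\,\mathcal R(\Theta^*)+(1+2/\varepsilon)\,\mathbb E|\widehat\Theta-\Theta^*-\Gamma|^2,
$$

and $\mathcal R(\Theta^*)\ge cr\zeta^2$. Tuning the estimator for $c\varepsilon^2$ in place of $\varepsilon$ gives (4.1) and (4.2) together. ∎

## B Proofs of the Remaining Results

### B.1 Proof of Proposition 4.2

Condition on the triples of a group, and write $\theta_i=\theta^*(\mu_i)$ and $\Lambda=\mathrm{Cov}(\mathbb E[y\mid\mathcal O])$. By (3.4), the expected Hessian of $\phi$ is $\mathrm{diag}(b''(\theta_i))-\Lambda$. This proves $\mathcal J\preceq\mathcal I$.

We claim that, for all values of the triples,

$$
\Lambda_{ii}\le\delta_K:=C/\log^4K.\tag{B.1}
$$

It suffices to treat $i=1$ and large $K$. The statistic $T=\mathbb E[y_1\mid\mathcal O]-\mathbb Ey_1$ is a symmetric function of $y$, and $\Lambda_{11}=\mathbb ET^2=\mathrm{Cov}(y_1,T)$. Define

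$$
a(y_1)=\mathbb E[T\mid y_1],\qquad h_i(y_1,y_i)=\mathbb E[T\mid y_1,y_i].
$$

By independence, the variables $h_i-a$, for $i\ge2$, are projections of $T$ onto mutually orthogonal subspaces. Hence some $i$ satisfies $\mathbb E(h_i-a)^2\le\Lambda_{11}/(K-1)$. The function $h_i$ is symmetric in its two arguments, because it is obtained by integrating the other arguments out of $T$.

Let $Y,Y'$ be independent with law $P_{\theta_1}$, and let $\mathcal E=\{|Y|,|Y'|\le y_0\}$, where $y_0\ge1$. Since $|b'|\le C$, we have $\mathrm dP_{\theta_1}/\mathrm dP_{\theta_i}\le e^{Cy_0}$ on $[-y_0,y_0]$. Thus

$$
\mathbb E\big[\{h_i(Y,Y')-a(Y)\}^2\mathbb 1_{\mathcal E}\big]\le e^{Cy_0}\Lambda_{11}/(K-1).
$$

By symmetry, the same bound holds with $a(Y')$ in place of $a(Y)$. So it holds for $a(Y)-a(Y')$, up to a factor of four.

Off $\mathcal E$, we use $\mathbb E[(Y-Y')^2\mathbb 1_{\mathcal E^c}]\le C/y_0^4$ and $\mathbb Ea^2\le\Lambda_{11}$. The Cauchy–Schwarz inequality gives

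$$
\Lambda_{11}=\tfrac12\mathbb E\big[(Y-Y')\{a(Y)-a(Y')\}\big]\le C\sqrt{\Lambda_{11}}\,\big(e^{Cy_0}K^{-1/2}+y_0^{-2}\big).
$$

Taking $y_0=c\log K$ proves (B.1).

Now average over the triples. For $u=\mathcal AZ$,

$$
\langle Z,(\mathcal I-\mathcal J)Z\rangle=\mathbb E[\Lambda_{11}u(\mu_1)^2]+(K-1)\,\mathbb E[\Lambda_{12}u(\mu_1)u(\mu_2)].
$$

The first term is at most $\delta_K\|u\|^2$. The second is the quadratic form of a symmetric kernel bounded by $K\delta_K$, since $|\Lambda_{12}|\le\delta_K$. This kernel has Hilbert–Schmidt norm at most $K\delta_K$, so at most $K^2$ of its eigenvalues exceed $\delta_K$. If $u$ is orthogonal to the corresponding eigenfunctions, the whole expression is at most $2\delta_K\|u\|^2\le2L\delta_K\langle Z,\mathcal IZ\rangle$. ∎

### B.2 Proof of Lemma A.1

Let $y_*=\max_i|y_i|$. Given the triples, $\mathbb Ey_*^6\le KL$. Up to its linear term, $\phi$ is the log-partition function of a random permutation of $y$. Its partial derivatives of order $s\le3$ are therefore bounded by $Cy_*^s$. Also, $\phi$ does not change when a constant is added to $u$. Hence

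$$
\|\nabla\mathcal L(u)-\nabla\mathcal L(u')\|^2\le C_K\mathrm{Var}(u-u').
$$

Suppose that $\|u\|_\infty\le3\alpha$. Choose $y_0=C_K$ so that, given the triples, $\mathbb E[(y_1-y_2)^2\mathbb 1\{y_*\le y_0\}]\ge1/L$. When $y_*\le y_0$, every permutation has probability at least $c_K$. Comparing the identity with the transposition of $1$ and $2$ gives

$$
\nabla^2\phi(u;y)[h,h]=\mathrm{Var}_\pi\Big(\sum_ih_iy_{\pi(i)}\Big)\ge c_K(h_1-h_2)^2(y_1-y_2)^2.
$$

Taking expectations, $\nabla^2\mathcal L(u)[h,h]\ge c_K\mathrm{Var}(h)$.

For $Z,Z'\in\mathcal H$, let $a=\bar\theta-\bar\theta'$ and $e=\theta-\theta'-a$. Clipping is monotone and $1$-Lipschitz, so $ae\ge0$ pointwise. Therefore

$$
\langle F(Z)-F(Z'),Z-Z'\rangle\ge c_K\mathrm{Var}(a)-C_K\sqrt{\mathrm{Var}(a)}\,\|e\|+\kappa\|e\|^2.
$$

For large $\kappa$, this is at least $c_K\{\mathrm{Var}(a)+\|e\|^2\}$. Since $a+e=\mathcal A(Z-Z')$ has mean zero, it is at least $c_K|Z-Z'|^2$.

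The map $F$ is also $C_K$-Lipschitz. So $\mathrm{Id}-\eta F$ is a contraction for a sufficiently small $\eta$ depending only on $(K,\alpha,L)$. Its derivative at $\Theta^*$ is $\mathrm{Id}-\eta\mathcal J$, which inherits the Lipschitz constant.

For the last claim, let $g=\mathcal AG$, $\theta=\theta^*+g$ and $a=\bar\theta-\theta^*$. Then $|a|\le|g|$ and $|g-a|\le|g|\mathbb 1\{|g|>\alpha\}\le g^2/\alpha$. Since $\nabla\mathcal L(u)(\mu)=\mathbb E[w_1(u;y)\mid\mu_1=\mu]$, Taylor's theorem gives

$$
\big|\nabla\mathcal L(\theta^*+a)-\nabla^2\mathcal L(\theta^*)a\big|(\mu)\le C_K\{a(\mu)^2+\|a\|^2\}.
$$

This remainder and $g-a$ both have squared $L^2$ norm at most $C_K\|g\|_{L^4}^4$, which proves the claim. ∎

### B.3 Proof of Lemma A.2

We use the following case of Theorem 2.1 of Le et al. (2017).

*Let $A$ be the adjacency matrix of a graph on $d$ vertices with independent edges of probabilities $p_{ab}$, and let $D_0=d\max p_{ab}$. With probability at least $1-d^{-2}$, the following holds for every set of at most $10d/D_0$ vertices. If deleting the edges incident to that set leaves a graph $A'$ of maximal degree $D'$, then $\|A'-\mathbb EA\|_2\le C(\sqrt{D_0}+\sqrt{D'})$, where $C$ is absolute.*

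**Claim.** Let $\Xi$ have independent entries with $\mathbb P(|\Xi_{jk}|>t)\le q(1+t)^{-6}$ for all $t>0$. Then $\mathrm{Trim}_q(\Xi)-\mathbb E\Xi=B+R$, where

$$
\|B\|_2\le C\sqrt{qd},\qquad\mathbb E\|R\|_{\rm F}^2\le Cq.
$$

Moreover, $\mathbb E\|\Xi-\mathrm{Trim}_q(\Xi)\|_{\rm F}^2\le Cd(qd)^{-1/6}$.

To prove the claim, fix $t$ and a sign. Let $A$ be the indicator matrix, viewed as a bipartite graph, and let $A'$ be its trimmed version. Put $z=(1+t)^{-3}$ and $D=qdz$. Then $D_0\le Dz$, and all expected degrees are at most $Dz$.

If $D\le1$, the row and column sums give $\|A'-\mathbb EA\|_2\le7D\le7\sqrt D$. Also $\mathbb E\|A-A'\|_{\rm F}^2\le dz$.

If $D>1$, Chernoff's bound gives

$$
\mathbb P(\deg\ge k)\le(eDz/k)^k\le z2^{-k}\qquad(k\ge6D).
$$

Hence $\mathbb E\|A-A'\|_{\rm F}^2\le Cdz2^{-D}$. The row degrees are independent, so the probability that at least $5d/D$ rows are deleted is at most $(D2^{-6D})^{5d/D}\le2^{-25d}$. The same holds for columns. By the cited theorem, $\|A'-\mathbb EA\|_2\le C\sqrt D$ except with probability $2d^{-2}$. On the exceptional event we assign $A'-\mathbb EA$ to the remainder, and use $\|A'-\mathbb EA\|_{\rm F}^2\le7dD$.

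In both cases, the layer contributes at most $C\sqrt{qdz}$ to $\|B\|_2$, and at most $C\sqrt{qz}$ to $(\mathbb E\|R\|_{\rm F}^2)^{1/2}$. In both cases, also,

$$
\big(\mathbb E\|A-A'\|_{\rm F}^2\big)^{1/2}\le C\sqrt{dz}\,D^{-1/12}=C\sqrt d\,(qd)^{-1/12}z^{5/12}.
$$

All three bounds are integrable in $t$. Minkowski's inequality proves the claim.

Now let $\Xi$ be one of the $2K$ matrices $\Xi^{i,1},\Xi^{i,2}$. By Poisson splitting, its entries are independent. Each is a sum of a $\mathrm{Poisson}(\rho)$ number of independent terms with sixth moment at most $C_K$.

If $\rho\le1$, then $\mathbb P(\Xi_{jk}\ne0)\le\rho$ and $\mathbb E\Xi_{jk}^6\le C_K\rho$. So the claim applies with $q=q_0\rho$, for some $q_0=C_K$.

If $\rho>1$, the sixth central moments are at most $C_K\rho^3$. We apply the claim to $(\Xi-\mathbb E\Xi)/\sqrt\rho$ with $q=C_K\ge1$, and use its last bound to undo the trimming.

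In either case, the matrix used by the algorithm differs from $\mathbb E\Xi$ by a term of spectral norm at most $C_K\sqrt{\rho d}$, plus a term of mean squared Frobenius norm at most $C_K\rho d^{5/6}$. Sum over the $2K$ matrices, divide by $K\rho$, and use $\rho d_1d_2=N/K$ to pass to the normalized norms. Centering the rows fixes $F(Z)$ and increases neither norm. ∎

### B.4 Proof of Lemma A.3

Let $D=Z-X$. Since SVT is the proximal map of the nuclear norm, its optimality condition gives

$$
|D|^2\le\langle A,D\rangle+\lambda\big(|D|_*+|X|_*-|X+D|_*\big).
$$

The bracket is at most $2|X|_*$, which proves the second bound.

Let $D_1$ be the projection of $D$ onto the tangent space at $X$. Then $|X+D-D_1|_*=|X|_*+|D-D_1|_*$, so the bracket is also at most $2|D_1|_*\le2\sqrt{2\,\mathrm{rank}\,X}\,|D|$. This proves the first bound. ∎

### B.5 Proof of Lemma A.4

In the pilot stage, let $e_t=(\mathbb E|Z_t-\Theta^*|^2)^{1/2}$. Lemmas A.1–A.3 give

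$$
e_t\le(1-\gamma)e_{t-1}+C_K\sqrt{rd/N_t}.
$$

By the maximality of $t_0$, we have $(1-\gamma)^{t_0}\le C_K\zeta^2$. Therefore

$$
e_{t_0}\le C_K\zeta^2+C_K\sqrt r\,\zeta\sum_{s\ge0}(1-\gamma)^{s/2}\le C_K\sqrt r\,\zeta.
$$

Projection onto $\mathcal C(\alpha)$ does not increase the error.

Let $\Delta=\widetilde\Theta-\Theta^*$. The Eckart–Young theorem gives $(\tilde r-r)_+\tau^2\zeta^2\le|\Delta|^2$, which proves the bound on $\tilde r$.

Write $\sigma_i=\sigma_i(\Theta^*)$. Let $a_i$ and $a_i'$ be the lengths of the $i$-th columns of $P_{\widetilde U}^\perp U$ and $P_{\widetilde V}^\perp V$. Since $|P_{\widetilde U}^\perp\widetilde\Theta|_{\rm op}\le\tau\zeta$,

$$
\sum_i\sigma_i^2a_i^2=|P_{\widetilde U}^\perp\Theta^*P_V|^2\le2|\Delta|^2+2r\tau^2\zeta^2.
$$

At most $r\sqrt\omega$ indices have $\sigma_i\le\omega^{-1/4}\zeta$. Using $a_i\le1$ for these indices and the last display for the others, we get $\mathbb E\sum_ia_i^2\le C_{K,\tau}r\sqrt\omega$. The same holds for the $a_i'$. Since $|\widetilde P^\perp\Theta^*|_*\le\sum_i\sigma_ia_ia_i'$, the nuclear norm bound follows from the Cauchy–Schwarz inequality.

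Finally, let $X\in\mathcal C(\alpha)$, and let $U',V'$ hold singular vectors of $X$ whose singular values are at least $\sigma$. Comparing with the row and column norms of $X$ shows that the rows of $U',V'$ satisfy

$$
\|U_j'\|_2^2\le\frac{\alpha^2}{d_1\sigma^2},\qquad\|V_k'\|_2^2\le\frac{\alpha^2}{d_2\sigma^2}.\tag{B.2}
$$

Since $|\widetilde PM_\mu|^2\le d_1d_2\big(2\|\widetilde U_j\|_2^2+\|\widetilde V_k-\widetilde V_\ell\|_2^2\big)$, taking $\sigma=\tau\zeta$ proves (A.2). ∎

### B.6 Proof of Lemma A.5

We condition on the pilot, and at the end use $\mathbb Ep/n\le2r\zeta^2$. Solving (A.3),

$$
G_t=-\eta\sum_{s\le t}(\mathrm{Id}-\eta\widetilde{\mathcal J})^{t-s}\widetilde PW_s.
$$

So $\mathrm{Cov}(G_t)\preceq C_K\widetilde P/N$, which proves the first bound.

Let $v(\mu)=|\widetilde PM_\mu|^2$. Then $\mathbb Ev=\mathrm{Tr}(\widetilde P\mathcal A^*\mathcal A)\le4p$, and $v\le Cn/\tau^2$ by (A.2). The matrix $G_t$ is a Poisson sum of centered terms $\chi\in\widetilde{\mathcal T}$, one for each group. They satisfy $|\chi|\le C_KN^{-1}y_*\sum_iv(\mu_i)^{1/2}$. Hence

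$$
\mathbb E\sum_{\rm groups}|\chi|^4\le C_{K,m}\,\mathbb Ev^2/n^3\le C_{K,m}\,p/n^2.
$$

A fourth moment of a centered Poisson sum equals the three covariance pairings plus the expected sum of the fourth-order terms. We have

$$
\mathrm{Var}(\mathcal AG_t(\mu))\le C_{K,m}v(\mu)/n,\qquad\|\mathcal A\chi\|_{L^4}^4\le\|\mathcal A\chi\|_\infty^2\|\mathcal A\chi\|^2\le C(n/\tau^2)|\chi|^4.
$$

Therefore

$$
\mathbb E\|\mathcal AG_t\|_{L^4}^4\le C_{K,m}\Big(\frac{\mathbb Ev^2}{n^2}+\frac n{\tau^2}\cdot\frac p{n^2}\Big)\le\frac{C_{K,m}\,p}{n\tau^2}.
$$

Next let $Y=\mathcal JG_t/\sqrt{d_1d_2}$, and let $Y'$ be an independent copy. The same moment formula gives

$$
\mathbb E\,\mathrm{Tr}[(YY^\top)^2]\le\|\mathbb EYY^\top\|_{\rm F}^2+\|\mathbb EY^\top Y\|_{\rm F}^2+\mathbb E\,\mathrm{Tr}[(YY'^\top)^2]+C_{K,m}\,p/n^2.
$$

The third term is at most $\mathbb E\|YY'^\top\|_{\rm F}^2$, which equals the second term. By the covariance bound, $\mathbb EYY^\top$ and $\mathbb EY^\top Y$ have spectral norm at most $C_{K,m}\zeta^2$ and trace at most $C_{K,m}p/n$. Thus

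$$
\mathbb E\sum_i\sigma_i(\mathcal JG_t)^4\le C_{K,m}\zeta^2p/n.
$$

Let $R$ be the part of $\mathcal JG_t$ with singular values above $\tau\zeta$, and let $B$ be the rest. Then $|R|^2\le(\tau\zeta)^{-2}\sum_i\sigma_i(\mathcal JG_t)^4$, which completes the proof. ∎

### B.7 Proof of Theorem 4.4

Write $\Theta^\circ=\sqrt{d_1d_2}\,U\Sigma V^\top$, $\sigma_r=\sigma_r(\Theta^\circ)$ and $s=\sigma_r/\zeta\to\infty$. In this proof, $\mathcal I,\mathcal T,P$ refer to $\Theta^\circ$. Every $\Theta\in\mathcal N$ has $\sigma_r(\Theta)\ge\sigma_r/2$, so $\omega\le4/s^2$ on $\mathcal N$. The upper bound follows from Theorem 4.3.

For the lower bound we may take $\delta$ arbitrarily small, since this only shrinks $\mathcal N$. On $\mathcal N$, the information operator changes by $O(\delta)$ in operator norm, because $|b'''|\le C$. The sines of the angles between the singular subspaces are at most $\delta$, so the tangent projection also changes by $O(\delta)$. By the min-max principle,

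$$
\mathcal R(\Theta)=(1+O(\delta))\,\mathcal R(\Theta^\circ)\qquad(\Theta\in\mathcal N).\tag{B.3}
$$

**The prior.** Fix $t\ge1$. Let $A\in\mathbb R^{d_1\times r}$ and $B\in\mathbb R^{d_2\times r}$ have independent entries with density proportional to $\cos^2(\pi\sqrt n\,x/(2t))$ on $[-t/\sqrt n,t/\sqrt n]$. Each entry has prior Fisher information $\pi^2n/t^2$. Let $\bar B$ be $B$ with its columns projected onto the orthogonal complement of $V$ and the all-ones vector. Set

$$
\Theta=\sqrt{d_1d_2}\,(U+A\Sigma^{-1})\Sigma(V+\bar B\Sigma^{-1})^\top=\Theta^\circ+H+Q,
$$

where

$$
H=\sqrt{d_1d_2}\,(AV^\top+U\bar B^\top),\qquad Q=\sqrt{d_1d_2}\,A\Sigma^{-1}\bar B^\top.
$$

The map $(A,B)\mapsto H$ is a partial isometry onto $\mathcal T$, and $|H|\le t\sqrt r\zeta$. Below, implied constants may depend on $t$.

We check that $\Theta\in\mathcal N$ with probability tending to one. Hoeffding's inequality and a net argument give $\|A\|_2+\|B\|_2=O(\zeta)$ with probability tending to one. On this event,

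$$
|H+Q|_{\rm op}=o(\sigma_r),\qquad|Q|=O(\sqrt r\zeta/s).\tag{B.4}
$$

The same net argument, in dimensions $r+1$ and $r$, gives $\|B-\bar B\|_2=O_P(\sqrt{r/n})$. So all rows of $A$ and $\bar B$ have length $O_P(\sqrt{r/n})$, uniformly.

Note that $r\sigma_r^2\le\alpha^2$, so $\sqrt r\zeta\le\alpha/s$. With (B.2), the Cauchy–Schwarz inequality gives $\|H+Q\|_\infty=O_P(\sqrt r/s)$. Also, the entries of $H$ are sub-Gaussian with variance proxy $O(s^{-2})$. Given $B$, those of $Q$ are sub-Gaussian with a common proxy $O_P(s^{-4})$. Hence $\|H+Q\|_\infty=O_P(\sqrt{\log d}/s)$ as well. The smaller of these two bounds tends to zero by hypothesis.

**The Bayes risk.** To define the experiment on the whole support of the prior, replace the natural parameter $\theta$ by $\psi(\theta)$. Here $\psi$ is smooth and $1$-Lipschitz, takes values in $[-7\alpha/4,7\alpha/4]$, and is the identity on $[-3\alpha/2,3\alpha/2]$. This changes nothing on $\mathcal N$.

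Consider a unit direction $(\dot A,\dot B)$. The derivative $\dot H$ is deterministic, and $\mathbb E|\dot Q|^2=O(s^{-2})$. Each entry of $H+Q$ has second moment $O(s^{-2})$, and $b''$ is Lipschitz. So the prior average of the Fisher information of the sample, in this direction, is at most

$$
n\{\langle\dot H,\mathcal I\dot H\rangle+o(1)\},
$$

uniformly over directions.

The multivariate van Trees inequality (Gill and Levit, 1995) states that the Bayes mean squared error matrix dominates the inverse of the sum of the average sample information and the prior information. It applies because the model is smooth and the prior density vanishes on the boundary of its support. Consequently, every estimator $\check H$ with values in $\mathcal T$ satisfies

$$
\mathbb E|\check H-H|^2\ge\frac1n\mathrm{Tr}\Big[\big\{\mathcal I_{\mathcal T}+(\pi^2/t^2+o(1))\,\mathrm{Id}\big\}^{-1}\Big]\ge\big(1-C/t^2-o(1)\big)\mathcal R(\Theta^\circ).
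$$

Given any $\check\Theta$, let $\check H$ be the projection of $P(\check\Theta-\Theta^\circ)$ onto the ball of radius $t\sqrt r\zeta$ in $\mathcal T$. When $\Theta\in\mathcal N$ and (B.4) holds,

$$
|\check H-H|\le|\check\Theta-\Theta|+o(\sqrt r\zeta).
$$

The complementary event has probability $o(1)$, and on it $|\check H-H|\le2t\sqrt r\zeta$. Since $\mathcal R(\Theta^\circ)\asymp r\zeta^2$, we conclude that

$$
\sup_{\Theta\in\mathcal N}\mathbb E_\Theta|\check\Theta-\Theta|^2\ge\big(1-C/t^2-o(1)\big)\mathcal R(\Theta^\circ).
$$

Combine this with (B.3), and let $t\to\infty$ and $\delta\to0$. ∎
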